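# A Short Convergence Proof for the Manifold Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence of $M_{CP}$, the cutting-plane algorithm of Chung, Cohen, Sompolinsky and Lee for maximum margin classification of data manifolds. Their main theorem states that adding a point with violation $\delta_k$ raises the soft margin objective by at least $\min(\delta_k^2/(8L^2),\,C\delta_k/2)$. We prove this bound, with the same constants, by evaluating the objective at a single feasible point: the new solution with one slack variable lowered. The argument needs no duality, support vectors or case analysis. We also recover the hard margin guarantees and correct the iteration bound in the presence of center constraints.

## 1 Introduction

An object seen under continuous changes of pose or lighting traces out a manifold in feature space. Classifying all of its points with a margin imposes infinitely many constraints, and leads to a quadratic semi-infinite program (QSIP). The $M_{CP}$ algorithm of Chung et al. [1] handles this program by training a support vector machine (SVM) on a finite set, adding a violating point, and repeating.

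The main result of [1], Theorem 9, bounds from below the progress of each iteration with slack variables. (All numbered references to [1] are to its arXiv version.) Its proof uses three lemmas, one of which shows that the added point becomes a support vector. It then branches on whether the relevant slack increases and on whether the manifold already contains a support vector, constructing separate perturbations for the last two cases.

Related estimates are known for other cutting-plane methods. For structural SVMs, Tsochantaridis et al. [2] derive the dual program and analyze a line search in it. For bundle methods, Du and Ruszczyński [3, Lemma 2] extract an aggregate cut from the optimality conditions, mix it with the new cut, and optimize the mixing weight. The work closest to ours is that of Liang and Monteiro [4, Section 4] and Liang [5, Section 4.3] on proximal bundle methods. They combine strong convexity with Lipschitz continuity: a long step raises the optimal value, while a short step leaves little error in the model.

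We borrow that principle and apply it directly to the slack variables of $M_{CP}$. Our contribution is the observation that one explicit test point then gives the theorem of [1] with its exact constants. No dual program, aggregate cut or model function has to be built, and the center constraints need no separate treatment. The only tools are the Cauchy–Schwarz inequality and the expansion of a quadratic along a segment.

We begin with the hard margin algorithm and the one lemma we need. We then turn to slack variables and prove the main theorem. Two examples follow, one attaining equality in the theorem and one showing why the iteration bound of [1] needs a correction. We close with a short discussion.

## 2 The Cutting Plane Algorithm with Hard Margin

### 2.1 Hard Margin QSIP

Let $M_1,\dots,M_P\subset\mathbb R^N$ be manifolds with labels $y_p=\pm1$. All we use about them is that they are nonempty and that their points satisfy $\|x\|\le L$ for some $L>0$. The hard margin problem is

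$$
\min_w\ \tfrac12\|w\|^2\quad\text{s.t.}\quad y_p\langle w,x\rangle\ge1\quad\text{for all }p\text{ and all }x\in M_p. \tag{1}
$$

In this section we assume that (1) is feasible. We write $w^\star$ for its solution and $\kappa^\star=1/\|w^\star\|$ for the optimal margin.

### 2.2 $M_{CP}^{simple}$ Algorithm

The input is a tolerance $\delta>0$ and a finite training set $T_1$ containing a point of every manifold. Each training point carries the index of its manifold.

> **Algorithm 1** ($M_{CP}^{simple}$, from [1]). For $k=1,2,\dots$:
>
> 1. Let $w^{(k)}$ solve (1) with the constraints restricted to $T_k$.
> 2. Choose any $p$ and $x_{k+1}\in M_p$ whose violation $\delta_k=1-y_p\langle w^{(k)},x_{k+1}\rangle$ exceeds $\delta$. Stop if none exists.
> 3. Set $T_{k+1}=T_k\cup\{x_{k+1}\}$.

Throughout, we count one iteration for each added point.

### 2.3 Convergence of $M_{CP}^{simple}$

The following standard fact about quadratic growth takes the place of Lemmas 1 and 6 of [1], and is proved by the same segment argument. To cover both algorithms, we state it for

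$$
F(w,\xi)=\tfrac12\|w\|^2+C\sum_{p=1}^P\xi_p ,\qquad C>0 .
$$

The hard margin objective is the case $\xi=0$.

**Lemma 1.** *If $(w,\xi)$ minimizes $F$ over a convex set, then every $(v,\zeta)$ in that set satisfies*

$$
F(v,\zeta)\ge F(w,\xi)+\tfrac12\|v-w\|^2 .
$$

*Proof.* On the segment from $(w,\xi)$ to $(v,\zeta)$, parameterized by $\lambda\in[0,1]$, the objective equals $F(w,\xi)+a\lambda+\frac12\lambda^2\|v-w\|^2$ for some $a$. It is smallest at $\lambda=0$, so $a\ge0$. Now take $\lambda=1$. ∎

**Theorem 2** ([1, Theorem 2]). *Each iteration of $M_{CP}^{simple}$ satisfies $\|w^{(k+1)}\|^2\ge\|w^{(k)}\|^2+\delta_k^2/L^2$.*

*Proof.* The margin of the added point rises from $1-\delta_k$ to at least $1$, so $L\|w^{(k+1)}-w^{(k)}\|\ge\delta_k$ by Cauchy–Schwarz. Since $w^{(k+1)}$ is feasible for $T_k$, Lemma 1 gives the claim. ∎

**Corollary 3** ([1, Corollaries 3–5]). *$M_{CP}^{simple}$ stops after fewer than $L^2/(\kappa^\star\delta)^2$ iterations, and fewer than $L^2/(\kappa^\star)^2$ of them add a misclassified point. If $\delta<1$, its output $w$ classifies every manifold point correctly, and*

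$$
\|w\|^2\le\|w^\star\|^2\le\frac{\|w\|^2}{(1-\delta)^2}.
$$

*Proof.* Since $w^\star$ is feasible for every $T_k$ and $0$ is not, $0<\|w^{(k)}\|\le1/\kappa^\star$. Summing Theorem 2 gives $\sum_k\delta_k^2<L^2/(\kappa^\star)^2$. Every iteration has $\delta_k>\delta$, and a misclassified point has $\delta_k\ge1$, which proves both counts. At termination, $w/(1-\delta)$ is feasible for (1). ∎

## 3 $M_{CP}$ with Slack Variables

### 3.1 QSIP with Manifold Slacks

For manifolds that need not be separable, Chung et al. assign one slack to each manifold and impose a hard constraint on a designated center $x_p^c\in M_p$:

$$
\min_{w,\xi}\ F(w,\xi)\quad\text{s.t., for all }p,\quad
\begin{cases}
y_p\langle w,x\rangle+\xi_p\ge1 & \text{for all }x\in M_p,\\
y_p\langle w,x_p^c\rangle\ge1,\\
\xi_p\ge0 .
\end{cases} \tag{2}
$$

Let $SVM_T$ denote (2) with the first family of constraints restricted to the training set $T$. The center constraints must be satisfiable for the algorithm to be defined, and we assume that they are. Each of these programs then has a nonempty closed convex feasible set on which $F$ is coercive, so its minimum is attained. We write $F^\star$ for the optimal value of (2).

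### 3.2 $M_{CP}^{slack}$ Algorithm

The inputs $\delta$ and $T_1$ are as before.

> **Algorithm 2** ($M_{CP}^{slack}$, from [1]). For $k=1,2,\dots$:
>
> 1. Let $(w^{(k)},\xi^{(k)})$ solve $SVM_{T_k}$, with value $F_k$.
> 2. Choose any $p$ and $x_{k+1}\in M_p$ whose violation $\delta_k=1-y_p\langle w^{(k)},x_{k+1}\rangle-\xi_p^{(k)}$ exceeds $\delta$. Stop if none exists.
> 3. Set $T_{k+1}=T_k\cup\{x_{k+1}\}$.

### 3.3 Convergence of $M_{CP}^{slack}$

We now prove the main theorem. If the weights move only a little, the new point demands more slack than the old points need. Removing the excess gives a test point for the old problem.

**Theorem 4** ([1, Theorem 9]). *Each iteration of $M_{CP}^{slack}$ satisfies*

$$
F_{k+1}-F_k\ \ge\ \min\left(\frac{\delta_k^2}{8L^2},\ \frac{C\delta_k}{2}\right). \tag{3}
$$

*Proof.* Let $(w,\xi)$ and $(w',\xi')$ be the solutions before and after adding $x_{k+1}\in M_p$, and put $r=\|w'-w\|$. By Cauchy–Schwarz, replacing $w$ by $w'$ changes $y_p\langle w,x\rangle$ by at most $Lr$ for every $x\in M_p$. So at $w'$ the slack $\xi_p+Lr\ge0$ suffices for the old training points of $M_p$, while the new point forces

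$$
\xi'_p\ \ge\ 1-y_p\langle w',x_{k+1}\rangle\ \ge\ \xi_p+\delta_k-Lr .
$$

The pair $(w',\xi')$ is feasible for $SVM_{T_k}$, and it therefore stays feasible when $\xi'_p$ is replaced by $\min(\xi'_p,\ \xi_p+Lr)$. This lowers $F$ by at least $C[\delta_k-2Lr]_+$, where $[t]_+=\max(t,0)$. Lemma 1, applied to the resulting point, gives

$$
F_{k+1}-C[\delta_k-2Lr]_+\ \ge\ F_k+\tfrac12r^2 .
$$

Put $s=2Lr/\delta_k$ and let $m$ be the right side of (3). Then

$$
F_{k+1}-F_k\ \ge\ \frac{\delta_k^2}{8L^2}\,s^2+\frac{C\delta_k}{2}\cdot2[1-s]_+\ \ge\ m\,(s^2+2-2s)\ =\ m+m(1-s)^2\ \ge\ m. \qquad∎
$$

To count iterations, it remains to bound the total increase of the objective. Let $w^c$ be the vector of least norm that satisfies the center constraints.

**Corollary 5.** *$M_{CP}^{slack}$ stops after at most*

$$
\bigl(1+L\|w^c\|\bigr)\cdot P\max\left(\frac{8CL^2}{\delta^2},\ \frac2\delta\right) \tag{4}
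$$

*iterations. If the center constraints are omitted, the same bound holds with $w^c=0$.*

*Proof.* The weights $w^c$, with every slack equal to $1+L\|w^c\|$, are feasible for (2). Also, every $w^{(k)}$ satisfies the center constraints. Hence, for all $k$,

$$
\tfrac12\|w^c\|^2\ \le\ F_k\ \le\ \tfrac12\|w^c\|^2+PC\bigl(1+L\|w^c\|\bigr).
$$

By Theorem 4, whose proof is the same with or without centers, each iteration raises $F_k$ by at least $\min(\delta^2/(8L^2),\,C\delta/2)$. Dividing gives (4). ∎

Corollary 10 of [1] states (4) without the factor $1+L\|w^c\|$. Its proof takes $w=0$ to be feasible, which holds only in the absence of center constraints. In that setting Corollary 5 gives exactly the stated bound. With center constraints the stated bound is false, as Section 4.2 shows.

The accuracy guarantee at termination needs no change.

**Corollary 6** ([1, Corollary 11]). *If $M_{CP}^{slack}$ stops at step $k$, then $F_k\le F^\star\le F_k+PC\delta$.*

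*Proof.* The program $SVM_{T_k}$ is a relaxation of (2). By the stopping rule, adding $\delta$ to every slack makes its solution feasible for (2). ∎

## 4 Examples

Both examples have one manifold, with label $+1$, and use $C=1$ and $\delta=\frac12$.

### 4.1 A Disk Manifold

Let $M_1$ be the closed unit disk in $\mathbb R^2$, with $L=1$, designated center $x_1^c=(0,1)$ and $T_1=\{(1,0)\}$. Write $w=(a,b)$. The center constraint gives $b=1$ at the optimum, and $a$ minimizes $\frac12a^2+[1-a]_+$. Thus $a=1$, $\xi=0$ and $F_1=1$.

The point $(-1,0)$ has violation $\delta_1=2$. Once it is added, $a$ minimizes $\frac12a^2+1+|a|$, so $a=0$ and $F_2=\frac32$. Hence

$$
F_2-F_1=\frac12=\frac{\delta_1^2}{8L^2}<\frac{C\delta_1}{2},
$$

and the constant $\frac18$ in Theorem 4 cannot be increased.

### 4.2 An Interval Manifold

For an integer $n\ge2$, let $M_1=[\frac1n-1,\ \frac1n+1]\subset\mathbb R$, with center $\frac1n$ and $L=2$. The center constraint reads $w\ge n$. For $1\le k\le n+1$, put

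$$
x_k=\frac{2-k}{n}\in M_1,\qquad T_k=\{x_1,\dots,x_k\}.
$$

Every feasible pair for $SVM_{T_k}$ has $w\ge n$ and $\xi\ge k-1$. For $k=1$ the second inequality is just $\xi\ge0$, and for $k\ge2$ it follows from the constraint at $x_k\le0$. The pair $(n,k-1)$ is feasible, so it is the solution. For $k\le n$, the point $x_{k+1}$ then has violation

$$
\delta_k=1-(1-k)-(k-1)=1>\delta .
$$

Algorithm 2 accepts any violating point, so it can run for $n$ iterations. The bound in [1, Corollary 10] equals $128$ for every $n$, and therefore fails when $n>128$. Since $\|w^c\|=n$, the linear dependence of (4) on $\|w^c\|$ is necessary.

## 5 Discussion

We have derived the convergence guarantees of $M_{CP}$ from one elementary lemma. With a hard margin, the lemma is applied to the new solution. With slack variables, it is applied to the new solution after one slack has been capped. The constant $8$ in (3) comes from $\frac12r^2$ at $r=\delta_k/(2L)$, the shortest step that could close a gap of $\delta_k$ between two margins that each move by at most $Lr$.

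The test point has the same weights as the new solution, so the center constraints can be replaced by any nonempty closed convex constraint set for $w$. The proof of Theorem 4 also makes no use of the dimension, and applies unchanged to bounded manifolds in a kernel feature space.
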